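# Nonparametric spatial regression from one cross section with an unobserved scalar spatial variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric spatial regressions express the interaction between two units as an unknown function of an observed distance. It is shown that, for a scalar spatial variable, the distance need not be observed. A spatial Durbin model is considered in which the exogenous and endogenous spillovers are two unknown functions of the distance between latent locations. Both functions, the direct effect and the location density are consistently estimated from a single cross section of outcomes and regressors, up to the unit, origin and orientation of the latent axis. The regressor must be centred, independent across units and independent of location. The spillover functions must be smooth and decay exponentially, and the exogenous one must have a non-zero slope at zero. The location density must be smooth and positive with non-degenerate critical points, and the disturbances must be of smaller order than the aggregate spillover. No convergence rate is given. With Gaussian errors, the interaction matrix itself is shown not to be consistently estimable, even when all parameters are known.

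*Keywords:* Spatial regression, interaction matrix, latent locations, reflection problem, quadratic variation

## 1. Introduction

The outcome of a unit may respond to the regressors of its neighbours, to their outcomes, or to shocks that it shares with them. The SLX model contains the first channel and the spatial Durbin model adds the second. In either case the researcher must supply an interaction matrix, and the conclusions depend on that choice (see Gibbons and Overman (2012) and Halleck Vega and Elhorst (2015)). The difficulty was already raised by Manski (1993, p. 536), who concluded that "informed specification of reference groups is a necessary prelude to analysis of social effects".

Two lines of research weaken this requirement. The first treats the weights as an unknown function of an observed distance (see Pinkse et al. (2002), Sun (2016), Koroglu and Sun (2016) and Gupta et al. (2026)). Olmo and Sanso-Navarro (2023), whose SLX model is our starting point, use this device to study $N(N-1)$ interactions with $N$ observations. They also let the distance come from a random economic variable, such as income. The choice of a matrix is then replaced by the choice of that variable, which may be unknown or unrecorded.

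The second line dispenses with distances but requires repeated observation. Manresa (2016) and de Paula et al. (2020) recover the links from panel data, and Lewbel et al. (2023) estimate social effects from many separate groups. Boot and Juodis (2026) test for peer effects in short panels without identifying the network. Latent locations can also be estimated from noisy pairwise affinities (see Giraud et al. (2021)), but these are data on the links themselves.

In this paper, we ask what can be learned with neither distances nor repetition. The data are the pairs $(x_i,y_i)$ from one cross section. Each unit has an unobserved location on the real line, and the exogenous and endogenous weights are two unknown functions of distance. Our main result, Theorem 2, is that both functions, the direct effect and the location density can be estimated consistently, up to the unit, origin and orientation of the axis. In particular, endogenous and exogenous interactions can be separated without knowing who interacts with whom. To our knowledge, no earlier result estimates a distance-decay function from one cross section without data on links, distances or locations.

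The result requires a centred, independent and identically distributed (*iid*) regressor that is independent of location. The spillover functions must be smooth and exponentially decaying, and the exogenous one must have a non-zero slope at zero. The location density must be smooth and positive, with non-degenerate critical points. As in Olmo and Sanso-Navarro (2023), the exogenous weights are not normalised, so that the aggregate spillover has order $\sqrt N$. The disturbances must be of smaller order.

The source of identification is the roughness of the distribution of outcomes. After scaling, the outcomes are close to the values of a random function $F$ at the hidden locations. Because the weights have a kink at distance zero, $F'$ behaves like a Brownian motion. The density of the outcomes at a given level is a sum of contributions from all locations at which $F$ takes that level, and these contributions are rough and mutually orthogonal. Repeated quadratic covariation separates them. The pieces can then be reassembled into the latent axis, after which the regressors determine both spillover functions.

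This argument does not estimate the network first, and no argument could. Theorem 3 shows that, with Gaussian errors, the interaction matrix has no consistent estimator at any parameter value allowed by our assumptions.

Several tools are borrowed. We use the pathwise quadratic variation of Föllmer (1981), and the density of the outcomes is an occupation density in the sense of Geman and Horowitz (1980). Barucci et al. (2003) iterate covariations for a different purpose. Guyon and Perrin (2000) and Anderes and Chatterjee (2009) use quadratic variations to recover a deformation of space from one realisation of a random field, but they observe the coordinates at which the field is sampled. Our estimator follows the minimum distance principle of Wolfowitz (1957). It establishes that consistent estimation is possible; we claim neither a convergence rate nor a practical algorithm.

Section 2 sets out the model and its large-sample limit. Section 3 proves identification and consistency. Section 4 treats hypothesis testing, aggregate impacts and the interaction matrix, and Section 5 concludes. All proofs are collected in an appendix.

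Throughout, $H^r$ is the Sobolev space of order $r$ on $\mathbb R$, with norm $\|\cdot\|_r$, and $\langle\cdot,\cdot\rangle$ is the pairing between $H^{-1}$ and $H^1$. The space $H^1$ is an algebra embedded in $C_0$, the continuous functions vanishing at infinity. The point mass $\delta_u$ belongs to $H^{-1}$, with a norm that does not depend on $u$. Convolution is denoted by $*$ and the Fourier transform by $\mathcal F$. A function is $C^{4/3}$ if its derivative is Hölder continuous with exponent $1/3$.

## 2. A spatial regression model without observed distances

### 2.1. The baseline model

For $i=1,\dots,N$, let

$$
y_i=\lambda x_i+\sum_{j\ne i}w(d_{ij})x_j+\frac1N\sum_{j\ne i}\rho(d_{ij})y_j+\alpha_i+\varepsilon_i,\qquad d_{ij}=|u_i-u_j|. \tag{1}
$$

Only $(x_i,y_i)$ is observed. The locations $u_i\in\mathbb R$, the correlated effects $\alpha_i$ and the errors $\varepsilon_i$ are not. We write $W$ and $R$ for the matrices with zero diagonal and off-diagonal entries $w(d_{ij})$ and $\rho(d_{ij})$. The factor $1/N$ keeps the simultaneous system stable. Setting $\rho\equiv0$ and $\alpha_i=0$ gives the equation of Olmo and Sanso-Navarro (2023) with a scalar spatial variable.

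Fix a sequence $\sigma_N^2=o(N)$. The following conditions involve an integer $L\ge2$, which the researcher need not know. Derivatives are understood in the weak sense.

**Assumption A.**

(A1) The $u_i$ are *iid* with density $f$. The $x_i$ are *iid* and independent of $(u_j,\alpha_j)_{j\le N}$, with $E[x_i]=0$, $E[x_i^2]=1$ and $E[x_i^4]\le L$.

(A2) $|\lambda|\le L$, and $|w^{(n)}(d)|+|\rho^{(n)}(d)|\le Le^{-d/L}$ for $d\ge0$ and $0\le n\le4$. Moreover, $\sup_d|\rho(d)|\le1-1/L$ and $|w'(0)|=1/2$.

(A3) $|f^{(n)}(u)|\le L(1+|u|)^{-3}$ for $0\le n\le3$. Both $f(u)$ and $|f'(u)|+|f''(u)|$ are at least $\exp\{-L(1+u^2)\}$.

(A4) $N^{-1}\sum_iE[\alpha_i^2]\le L\sigma_N^2$. Conditionally on $(x_j,u_j,\alpha_j)_{j\le N}$, the $\varepsilon_i$ have mean zero, are uncorrelated and have variances at most $L$.

Assumption A1 describes a regressor that is as good as randomly assigned. It excludes using the regressor itself as the spatial variable. The substantive part of the last condition in A2 is $w'(0)\neq0$; the value $1/2$ only fixes the unit of distance, which the data cannot reveal. Negative exponential weights are allowed, whereas a Gaussian kernel for $w$ is not. Assumption A3 covers the normal and logistic densities, and Student densities with at least two degrees of freedom. Under A4, the correlated effects may depend on the locations and on each other in any way, and the errors may be conditionally heteroscedastic.

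Let $\Theta_L$ be the set of $\theta=(\lambda,w,\rho,f)$ satisfying A2 and A3, with the uniform norm. Let $\mathcal P_L$ be the set of data-generating processes of size $N$ satisfying Assumption A. Translating or reflecting the latent axis leaves the data unchanged, so we use the loss

$$
D(\tilde\theta,\theta)=|\tilde\lambda-\lambda|+\sup_d|\tilde w(d)-w(d)|+\sup_d|\tilde\rho(d)-\rho(d)|+\inf_{\pm,\,c}\int|\tilde f(\pm u+c)-f(u)|\,du. \tag{2}
$$

### 2.2. The limit model

Extend $w$ and $\rho$ to even functions on $\mathbb R$, and define

$$
\kappa=\lambda-w(0),\qquad s=2w'(0+)\in\{-1,1\},\qquad q(u)=\int_{-\infty}^uf.
$$

The regressors enter the spillover through $B_N=N^{-1/2}\sum_jx_j\delta_{u_j}$. Its limit is the white noise $B=(\beta\circ q)'$, where $\beta$ is a standard Brownian motion on $[0,1]$. This limit remains random, and it is not observed.

We call a pair $\omega=(\theta,B)\in\Theta_L\times H^{-1}$ a *state*. Its outcome profile $F$ solves

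$$
F=w*B+\rho*(fF). \tag{3}
$$

Its moments $m(\omega)=(\varphi,\psi)$ are the functions

$$
\varphi(t)=\int e^{\mathrm itF}f\,du,\qquad \psi(t)=\langle B,e^{\mathrm itF}-1\rangle+\mathrm i\kappa t\varphi(t). \tag{4}
$$

With $Y_i=y_i/\sqrt N$, the sample counterpart $\widehat m_N=(\widehat\varphi_N,\widehat\psi_N)$ is

$$
\widehat\varphi_N(t)=\frac1N\sum_ie^{\mathrm itY_i},\qquad\widehat\psi_N(t)=\frac1{\sqrt N}\sum_ix_i\left(e^{\mathrm itY_i}-1\right). \tag{5}
$$

Given an enumeration $t_1,t_2,\dots$ of the rationals, moments are compared through

$$
\Delta(m,\tilde m)=\sum_n2^{-n}\min\{1,\ |\varphi(t_n)-\tilde\varphi(t_n)|+|\psi(t_n)-\tilde\psi(t_n)|\}.
$$

**Lemma 1:** *The set $\Theta_L$ is compact. Equation (3) has a unique solution $F\in H^1$, which is linear in $B$. Both $F$ and $m(\omega)$ are continuous on $\Theta_L\times H^{-1}$. If $B=(\beta\circ q)'$, where $\beta$ is Hölder continuous with exponent $1/3$ and $\beta(0)=0$, then $B\in H^{-1}$, $F$ is $C^{4/3}$, and*

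$$
F''=sB+Z \tag{6}
$$

*for a Lipschitz function $Z$.*

**Proposition 1:** *Along any sequence of processes in $\mathcal P_L$ with parameters $\theta_N\to\theta$, the variable $B_N$ converges in distribution in $H^{-1}$ to the white noise $B$ associated with $\theta$, and*

$$
\Delta\{\widehat m_N,m(\theta_N,B_N)\}=o_p(1).
$$

A large cross section therefore reveals the moments of one random state. The question is whether they determine its non-random part $\theta$.

## 3. Minimum distance estimator

### 3.1. Identification

Let $J$ be a compact interval with rational endpoints. For functions $X_1,X_2$ on $J$, define

$$
[X_1,X_2]_J=\lim_{h=2^{-n}\to0}\ \sum_y\{X_1(y+h)-X_1(y)\}\{X_2(y+h)-X_2(y)\}, \tag{7}
$$

where the sum runs over $y\in h\mathbb Z$ with $[y,y+h]\subset J$. A state is called *regular* if it has the following three properties.

(R1) $B=(\beta\circ q)'$ with $\beta$ as in Lemma 1. For every such $J$ and all monotone $C^{4/3}$ maps $\phi_1,\phi_2:J\to(0,1)$, the limit $[\beta\circ\phi_1,\beta\circ\phi_1]_J$ equals the length of $\phi_1(J)$. If the ranges of $\phi_1$ and $\phi_2$ are disjoint, then $[\beta\circ\phi_1,\beta\circ\phi_2]_J=0$.

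(R2) The curve $\Gamma(u)=(F(u),|F'(u)|,f(u))$, $u\in\mathbb R$, is injective.

(R3) The function $\operatorname{Im}\{\mathcal FB\cdot\overline{\mathcal F(fF)}\}$ is non-zero on a set of positive Lebesgue measure.

These properties impose no further assumption on the model.

**Proposition 2:** *For every $L$ and $\epsilon>0$ there is a compact set $\Omega\subset\Theta_L\times H^{-1}$ of regular states such that $P\{(\theta,B)\in\Omega\}\ge1-\epsilon$ for all $\theta\in\Theta_L$, where $B$ is the white noise associated with $\theta$.*

**Theorem 1:** *If two regular states $(\theta,B)$ and $(\tilde\theta,\tilde B)$ have the same moments, then $D(\tilde\theta,\theta)=0$.*

The central step is a recursion. Suppose that $F$ crosses the level $y\ne0$ at the locations $r_1(y),\dots,r_K(y)$, with absolute slopes $v_k(y)>0$ and densities $f_k(y)=f(r_k(y))$. Define

$$
S_n(y)=\sum_{k=1}^K\frac{f_k}{v_k}\left(\frac{f_k^2}{v_k^4}\right)^n,\qquad n=0,1,\dots \tag{8}
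$$

The function $S_0$ is the limiting density of the scaled outcomes, and so it is identified. The proof shows that

$$
[S_0,S_n]_J=(4n+1)\int_JS_{n+1}(y)\,dy. \tag{9}
$$

Every $S_n$ is therefore identified. These are the moments of a discrete measure whose atoms and masses give the pairs $(v_k,f_k)$. Letting $y$ vary traces out the curve $\Gamma$, and with it the latent axis.

The moment $\psi$ then yields $\kappa$ and $B$. Finally, the Fourier transform of (3) is one complex equation at each frequency in the two real unknowns $\mathcal Fw$ and $\mathcal F\rho$. Property R3 makes its solution unique.

### 3.2. Estimation and asymptotic convergence

For $M\ge2$, let $\Omega_M$ be the union of the sets given by Proposition 2 for $L=2,\dots,M$ and $\epsilon=1/L$. These sets are compact and increasing. Write $\Delta_N(\omega)=\Delta\{\widehat m_N,m(\omega)\}$.

**Lemma 2:** *There is a sequence $\eta_N\to0$, depending only on $(\sigma_N)$ and the sets $\Omega_M$, such that for every $M$,*

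$$
\liminf_{N\to\infty}\ \inf_{P\in\mathcal P_M}P\Big\{\min_{\omega\in\Omega_M}\Delta_N(\omega)<\eta_N\Big\}\ge1-\frac2M.
$$

Let $\widehat M$ be the smallest $M$ for which this minimum is below $\eta_N$. From a fixed dense sequence in $\Omega_{\widehat M}$, take the first state with $\Delta_N(\omega)<\eta_N$. The estimator $\widehat\theta=(\widehat\lambda,\widehat w,\widehat\rho,\widehat f)$ is the parameter of that state. If no such $M$ exists, it takes a fixed admissible value. The estimator is a measurable function of $(x_i,y_i)_{i\le N}$ and does not use $L$.

**Theorem 2:** *Under Assumption A, for every $L$ and $c>0$,*

$$
\sup_{P\in\mathcal P_L}P\{D(\widehat\theta,\theta)>c\}\to0\quad\text{as }N\to\infty. \tag{10}
$$

## 4. Hypothesis testing and the interaction matrix

### 4.1. Endogenous effects and aggregate impacts

Theorem 2 allows the SLX specification $H_0:\rho\equiv0$ to be tested against a Durbin alternative. It also gives the average response to a unit increase in every regressor. With $\iota$ a vector of ones, this response, divided by $N$, is

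$$
I_N=N^{-2}\iota'(I-R/N)^{-1}(\lambda I+W)\iota.
$$

Let $I(\theta)=\int fG$, where $G$ solves $G=w*f+\rho*(fG)$.

**Corollary 1:** *Under Assumption A, the following statements hold uniformly over each $\mathcal P_L$.*

*(i) There is a sequence $c_N\to0$ such that the test rejecting $H_0$ when $\sup_d|\widehat\rho(d)|>c_N$ has size tending to zero, and power tending to one against $\sup_d|\rho(d)|>2c_N$.*

*(ii) $I(\widehat\theta)-I_N=o_p(1)$.*

### 4.2. The interaction matrix

For an estimator $\widehat W$, define

$$
\ell(\widehat W,W)=\frac1{N(N-1)}\sum_{i\ne j}(\widehat W_{ij}-W_{ij})^2.
$$

This loss stays bounded even for $\widehat W=0$. The next result shows that it cannot be made to vanish.

**Theorem 3:** *Let Assumption A hold with $\theta$ and the law of $x_i$ fixed. Suppose that $\alpha_i=0$ and that the $\varepsilon_i$ are iid $N(0,\sigma^2)$, with $\sigma>0$, independently of the regressors and locations. For every sequence of estimators $\widehat W$, which may use $\theta$ and $\sigma$,*

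$$
\lim_{c\downarrow0}\ \limsup_{N\to\infty}P\{\ell(\widehat W,W)\le c\}=0. \tag{11}
$$

The profile $F$ vanishes at both ends of the axis, so it takes typical values at least twice. The cross section reveals the candidate locations for each outcome, but not which candidate a particular unit occupies.

## 5. Conclusions

This paper shows that observed distances are not always needed for nonparametric spatial regression. Under Assumption A, one cross section is enough to estimate the direct effect, both spillover functions and the density of a latent scalar spatial variable, up to the choice of coordinates. This holds although, with Gaussian errors, the interaction matrix cannot be recovered. The role played by a known network in the identification of endogenous effects (see Bramoullé et al. (2009)) is taken here by the one-dimensional geometry and the kink in the weights.

The proof uses both features. It does not cover latent spaces of higher dimension or weights that are flat at the origin. Convergence rates and computable estimators also remain open.

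## A. Mathematical Proofs

Below, $C$ denotes a finite constant that may change from line to line. Besides standard results on Brownian motion and weak convergence, we use three published bounds.

- A bounded subset of $C^{4/3}$ on a compact interval has uniform $\eta$-entropy $O(\eta^{-3/4})$ (Kolmogorov and Tikhomirov, 1961).
- The unit ball of $H^1[0,1]$ has uniform $\eta$-entropy $O(\eta^{-1})$ (Birman and Solomyak, 1967).
- A U-statistic of order two in $N$ *iid* variables, with kernel in $[0,b]$, falls below its mean by $t$ with probability at most $\exp(-2\lfloor N/2\rfloor t^2/b^2)$ (Hoeffding, 1963).

**Proof of Lemma 1.** By the Arzelà–Ascoli theorem, $\Theta_L$ is compact. Convergence in $\Theta_L$ implies uniform and $L^1$ convergence of $w$, $\rho$ and $f$ together with their first two derivatives, those of $w$ and $\rho$ being taken on $[0,\infty)$.

Write $\ddot w(u)=w''(|u|)$, and define $\ddot\rho$ likewise. The even extension of $w$ has distributional second derivative $s\delta_0+\ddot w$, so $|\mathcal Fw(t)|\le C/(1+t^2)$. The same bound holds for $\rho$. Convolution with either function thus maps $H^r$ into $H^{r+2}$, and is norm-continuous in $\theta$.

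The operator $AG=\rho*(fG)$ has norm at most $1-1/L$ on $C_0$ and maps $C_0$ boundedly into $H^2$. Hence $(I-A)^{-1}=I+A(I-A)^{-1}$ is bounded on $H^1$ and on $H^2$, continuously in $\theta$. This gives $F=(I-A)^{-1}(w*B)$ and its continuity. The map $G\mapsto e^{\mathrm itG}-1$ is continuous on $H^1$, with

$$
\|e^{\mathrm itG}-1\|_1\le|t|\,\|G\|_1, \tag{A.1}
$$

so $m$ is continuous as well.

Now let $b=\beta\circ q$. By A3,

$$
|b(u)-\beta(1)1\{u\ge0\}|\le C(1+|u|)^{-2/3}.
$$

The right-hand side is square integrable, so $B=b'\in H^{-1}$. Since $w*B=w'*b$,

$$
F'=sb+\ddot w*b+\rho'*(fF). \tag{A.2}
$$

Thus $F'$ is bounded and continuous, and (6) holds with

$$
Z=\ddot w'*b+2\rho'(0+)fF+\ddot\rho*(fF).
$$

This function is bounded and Lipschitz, because $\ddot w'$ is integrable with bounded variation and $fF$ is bounded and Lipschitz. Consequently $F$ is $C^{4/3}$.

We record one more consequence of these formulas. Let $\beta$ range over a set with bounded Hölder norm, endowed with the uniform topology. Then $B\in H^{-1}$ and $F'$, in the uniform norm, are continuous functions of $(\theta,\beta)$. □

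**Proof of Proposition 1.** We suppress the dependence of the parameters on $N$. The variable $B_N$ is a normalised sum of centred *iid* elements of $H^{-1}$. For $g\in H^1$, Lyapunov's theorem shows that $\langle B_N,g\rangle$ is asymptotically normal, with variance converging to that of $\langle B,g\rangle$. If $\Pi_n$ projects onto the first $n$ elements of an orthonormal basis of $H^{-1}$, then

$$
\sup_NE\|(I-\Pi_n)B_N\|_{-1}^2\le L\int\|(I-\Pi_n)\delta_u\|_{-1}^2(1+|u|)^{-3}du\to0.
$$

This proves tightness and the first assertion. The empirical measure $\mu_N=N^{-1}\sum_i\delta_{u_i}$ similarly satisfies $E\|\mu_N-f\|_{-1}^2\le C/N$.

Define

$$
F_N=w*B_N+\rho*\Big(N^{-1}\sum_jY_j\delta_{u_j}\Big).
$$

Equation (1) becomes

$$
Y_i=F_N(u_i)+\frac{\alpha_i+e_i}{\sqrt N},\qquad e_i=\kappa x_i+\varepsilon_i-\frac{\rho(0)Y_i}{\sqrt N}. \tag{A.3}
$$

The spectral norm of $R/N$ is at most $1-1/L$, and $E[(Wx)_i^2]\le L^2N$. It follows that $N^{-1}\sum_iY_i^2$, $N^{-1}\sum_ie_i^2$ and $\|F_N\|_1$ are $O_p(1)$. By (A.3) and A4,

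$$
N^{-1}\sum_i\{Y_i-F_N(u_i)\}^2=o_p(1).
$$

Multiplication by an element of $H^1$ is bounded on $H^{-1}$, so in $H^{-1}$,

$$
N^{-1}\sum_jY_j\delta_{u_j}=F_N\mu_N+o_p(1)=fF_N+o_p(1).
$$

Therefore

$$
\|F_N-(I-A)^{-1}(w*B_N)\|_1=o_p(1). \tag{A.4}
$$

The same bounds and (A.1) give $\widehat\varphi_N(t)=\int e^{\mathrm itF_N}f+o_p(1)$ for each fixed $t$.

To treat $\widehat\psi_N$, suppose that variables $c_i$ are centred and uncorrelated given the locations. Then $E|\sum_ic_i|^2$ and $E\|\sum_ic_i\delta_{u_i}\|_{-1}^2$ are both at most $C\sum_iE|c_i|^2$. By (A.1),

$$
\sum_ic_ie^{\mathrm itF_N(u_i)}=O_p\Big(\big\{\textstyle\sum_iE|c_i|^2\big\}^{1/2}\Big), \tag{A.5}
$$

however $F_N$ depends on the $c_i$.

Put $z_i=\exp(\mathrm it\alpha_i/\sqrt N)$. By A1 and A4, $N^{-1}\sum_iE[x_i^2|z_i-1|^2]\to0$. Expand

$$
e^{\mathrm itY_i}=e^{\mathrm itF_N(u_i)}z_i\left\{1+\mathrm ite_i/\sqrt N+O(e_i^2/N)\right\},
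$$

and consider the three contributions to $\widehat\psi_N(t)$.

The remainder contributes $O_p(\max_i|x_i|/\sqrt N)=o_p(1)$. In the leading term, $z_i$ may be replaced by one, by (A.5) with $c_i=x_i(z_i-1)/\sqrt N$.

In the linear term, the Cauchy–Schwarz inequality allows us to replace $z_i$ by one and $e_i$ by $\kappa x_i+\varepsilon_i$. We may then replace $x_i(\kappa x_i+\varepsilon_i)$ by $\kappa$, using (A.5) with $c_i=\{\kappa(x_i^2-1)+x_i\varepsilon_i\}/N$. Hence

$$
\widehat\psi_N(t)=\langle B_N,e^{\mathrm itF_N}-1\rangle+\mathrm i\kappa t\int e^{\mathrm itF_N}f+o_p(1).
$$

The conclusion follows from (A.4), tightness and continuity. □

**Proof of Proposition 2.** We first show that each property holds almost surely for fixed $\theta$.

*Property R1.* Brownian paths are Hölder continuous with exponent $1/3$. Fix $J$ and a bound on the $C^{4/3}$ norm, and consider the class of monotone maps $J\to(0,1)$ obeying this bound. For $h=2^{-n}$, choose within this class a uniform $h^{7/6}$-net with at most $\exp(Ch^{-7/8})$ elements.

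Take one element of the net, or two elements with disjoint ranges. The corresponding sum in (7) has $O(1/h)$ independent sub-exponential terms, each of scale $O(h)$. Its mean is the length of the range plus $O(h)$ in the first case, and zero in the second. By Bernstein's inequality, a deviation from the mean larger than $\epsilon\le1$ has probability at most $2\exp(-c\epsilon^2/h)$. A union bound and the Borel–Cantelli lemma give almost sure convergence, uniformly over the nets.

By Lévy's modulus of continuity, replacing a map by its nearest net element changes each increment by $O(h^{7/12}\sqrt{\log(1/h)})$. The vector of increments therefore changes by $o(1)$ in Euclidean norm. Disjoint compact ranges remain disjoint under this replacement when $h$ is small. Countably many choices of $J$ and of the bound suffice, so R1 holds on an event of probability one that depends only on $\beta$.

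*Property R2.* For $\zeta\in C_c^\infty(\mathbb R)$, the laws of $B$ and $B+\zeta$ are equivalent by the Cameron–Martin theorem, since $\int\zeta^2/f<\infty$. The transform $\mathcal Fw$ is real analytic and not identically zero. The functions $w*\zeta$ are therefore dense in $H^2$, and so are the profiles $(I-A)^{-1}(w*\zeta)$.

Let $u\ne u'$. If a linear combination of $F(u)$, $F(u')$, $F'(u)$ and $F'(u')$ vanished almost surely, it would vanish on all these profiles, and hence on $H^2$. Its coefficients would then be zero. Thus the Gaussian vectors

$$
X^\pm(u,u')=\big(F(u)-F(u'),\ F'(u)\pm F'(u')\big)
$$

have densities that are bounded uniformly on compact sets of distinct pairs.

Fix such a compact set. By A3, the zeros of $f'$ are isolated. The pairs with $f(u)=f(u')$ therefore lie on finitely many monotone curves, and can be covered by $O(1/h)$ squares of side $h$ centred at such pairs. Restrict attention to the event that the $C^{4/3}$ norm of $F$ is at most $M$. If $X^\pm$ vanishes in a square, its coordinates at the centre are $O(h)$ and $O(h^{1/3})$. This has probability $O(h^{4/3})$ for each square, and $O(h^{1/3})$ in total. Letting $h\to0$, then $M\to\infty$, and exhausting the distinct pairs proves R2. This is the covering argument behind Bulinskaya's lemma (see Azaïs and Wschebor (2009)).

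*Property R3.* Choose $u_0,u_1$ with $f(u_0)\ne f(u_1)$, and consider the deterministic input $\delta_{u_0}+\delta_{u_1}$. If R3 failed for this input, $fF$ would be symmetric about $(u_0+u_1)/2$. However, $(fF)'$ jumps by $sf(u_0)$ at $u_0$ and by $sf(u_1)$ at $u_1$, and symmetry would make these jumps equal.

There is thus a continuous, compactly supported $g$ for which the continuous quadratic form

$$
Q(B)=\int g\,\operatorname{Im}\{\mathcal FB\cdot\overline{\mathcal F(fF)}\}
$$

on $H^{-1}$ is not identically zero. By density, $Q(\zeta)\ne0$ for some $\zeta\in C_c^\infty$. For every $B$, the polynomial $c\mapsto Q(B+c\zeta)$ has at most two roots. Fubini's theorem and equivalence of the shifted laws give $P\{Q(B)=0\}=0$.

*Uniformity.* By inner regularity, choose a compact set $\Xi\subset C[0,1]$ of Wiener measure at least $1-\epsilon/2$, with bounded Hölder norm, all of whose paths satisfy R1. We use the continuity recorded at the end of the proof of Lemma 1. On $\Theta_L\times\Xi$, property R3 is an open condition, and so is R2 restricted to a compact set of distinct pairs. The regular states thus correspond to an intersection of open sets $O_1,O_2,\dots$.

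For each $n$, the functions

$$
\theta\mapsto E\Big[1_\Xi(\beta)\big\{1-k\operatorname{dist}((\theta,\beta),O_n^c)\big\}_+\Big]
$$

are continuous and decrease to zero as $k\to\infty$. By Dini's theorem, the convergence is uniform. For large $k$, the closed set $C_n=\{\operatorname{dist}(\cdot,O_n^c)\ge1/(2k)\}\subset O_n$ therefore satisfies

$$
P\{\beta\in\Xi,\ (\theta,\beta)\notin C_n\}\le\epsilon2^{-n-1}\quad\text{for all }\theta\in\Theta_L.
$$

Take $\Omega$ to be the image of $\bigcap_nC_n$ under $(\theta,\beta)\mapsto(\theta,(\beta\circ q)')$. □

**Proof of Theorem 1.** Tildes denote the quantities of the second state. The moments are continuous in $t$, so equality at the rationals implies equality everywhere.

*Step 1: covariation across levels.* Call a level $y\ne0$ *ordinary* if it is a critical value of neither $F$ nor $\tilde F$. Both functions vanish at infinity, so the ordinary levels form an open set. This set is dense by Sard's theorem.

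By R1 and (6), $F'$ does not vanish identically on any interval. Every interval therefore contains a subinterval on which $F$ is strictly monotone. It follows that the preimage under $F$ of a dense set of levels is dense. The same holds for $\tilde F$.

Let $J$ be a compact interval of ordinary levels with rational endpoints. Over $J$, the function $F$ has finitely many $C^{4/3}$ inverse branches $r_1,\dots,r_K$, with disjoint ranges. Put $v_k=|F'\circ r_k|$ and $f_k=f\circ r_k$. By (6), $v_k$ equals $\pm\beta\circ q\circ r_k$ plus a Lipschitz function. Also, $|(q\circ r_k)'|=f_k/v_k$. Property R1 gives

$$
[v_k,v_l]_J=1\{k=l\}\int_J\frac{f_k}{v_k}\,dy,
$$

and likewise on every rational subinterval.

The squared increments of $v_k$, and those of $v_k+v_l$, thus define measures that converge weakly. Continuous weights may therefore be inserted in these sums. Consider functions $X_a=\sum_kg_{ak}(y,v_k)$, $a=1,2$, where $g_{ak}$ is Lipschitz in $y$ and has a jointly continuous derivative in $v$. A first-order expansion of the increments yields

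$$
[X_1,X_2]_J=\int_J\sum_k\partial_vg_{1k}\;\partial_vg_{2k}\;\frac{f_k}{v_k}\,dy. \tag{A.6}
$$

In particular, $[X_1,X_1]_J=0$ forces $\partial_vg_{1k}(y,v_k(y))=0$ on $J$ for every $k$.

*Step 2: separating the branches.* The function $\varphi$ is the characteristic function of $F(u)$ when $u$ has density $f$. On $J$, this variable has the continuous density $S_0$. Hence $S_0=\tilde S_0$.

The terms of $S_n$ are $f_k^{2n+1}v_k^{-4n-1}$, so (A.6) gives

$$
[S_0,S_n]_J=(4n+1)\int_J\sum_kf_k^{2n+3}v_k^{-4n-5}\,dy.
$$

This is (9). It holds on all rational subintervals and for both states. By induction, $S_n=\tilde S_n$ on $J$ for all $n$.

Let $\chi_k=f_k^2/v_k^4$. Finitely supported measures are determined by their moments. Thus, for each $y\in J$,

$$
\sum_k\frac{f_k}{v_k}\,\delta_{\chi_k}=\sum_k\frac{\tilde f_k}{\tilde v_k}\,\delta_{\tilde\chi_k}. \tag{A.7}
$$

For $k\ne l$, formula (A.6) shows that $\chi_k-\chi_l$ has positive quadratic variation on every rational subinterval. Its zero set is therefore nowhere dense. The same is true in the second state.

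For a dense set of levels, the atoms on each side of (A.7) are consequently distinct. An atom $\chi$ with mass $p$ determines the slope $p/\sqrt\chi$ and the density $p^2/\sqrt\chi$. At those levels, the sets $\{(v_k,f_k)\}$ and $\{(\tilde v_k,\tilde f_k)\}$ coincide.

*Step 3: reassembling the axis.* Since $f$ is positive and vanishes at infinity, $\Gamma$ is a proper map into $\mathbb R^2\times(0,\infty)$. By R2, it is a homeomorphism onto a relatively closed set. The same holds for $\tilde\Gamma$.

Steps 1 and 2 show that the two images share a subset that is dense in each of them, so they are equal. Hence $\phi=\tilde\Gamma^{-1}\circ\Gamma$ is a homeomorphism of $\mathbb R$, and

$$
\tilde F\circ\phi=F,\qquad|\tilde F'|\circ\phi=|F'|,\qquad\tilde f\circ\phi=f.
$$

The last identity shows that $\phi$ is $C^1$ outside the locally finite set where $\tilde f'\circ\phi=0$. There, the first two identities give $|\phi'|=1$ whenever $F'\ne0$, and hence everywhere by continuity. As $\phi$ is monotone, $\phi(u)=\pm u+c$.

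The kernels are even, so (3), (4) and (6) are invariant under this change of coordinate. We may therefore assume that $\tilde F=F$ and $\tilde f=f$.

*Step 4: recovering $\kappa$ and $B$.* Let $g$ be smooth and supported in the interior of $J$. Since $g(0)=0$, Fourier inversion writes $g(y)$ as an integral of the functions $e^{\mathrm ity}-1$ against a rapidly decreasing weight. By (A.1) and $\psi=\tilde\psi$,

$$
\langle B-\tilde B,g\circ F\rangle+(\kappa-\tilde\kappa)\int g'S_0\,dy=0.
$$

By (6), $B=s(F''-Z)$ and $\tilde B=\tilde s(F''-\tilde Z)$. Moreover,

$$
\langle F'',g\circ F\rangle=-\int g'(F)(F')^2\,du=-\int g'\sum_kv_k\,dy.
$$

Substitution gives

$$
\int g'X\,dy=\int g\sum_k\frac{(sZ-\tilde s\tilde Z)(r_k)}{v_k}\,dy,\qquad X=(\kappa-\tilde\kappa)S_0-(s-\tilde s)\sum_kv_k. \tag{A.8}
$$

Thus $X$ is Lipschitz on $J$, and $[X,X]_J=0$. By (A.6),

$$
(\kappa-\tilde\kappa)\sqrt{\chi_k}+(s-\tilde s)=0\quad\text{on }J.
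$$

Choose $J$ with $K\ge1$. The function $\chi_1$ has positive quadratic variation and so is not constant. Hence $\kappa=\tilde\kappa$ and $s=\tilde s$.

For every $J$, equation (A.8) now says that $\sum_k(Z-\tilde Z)(r_k)/v_k=0$. The numerators are Lipschitz, so (A.6) shows that each of them vanishes. Therefore $Z=\tilde Z$ on a dense set, hence everywhere, and $B=\tilde B$.

*Step 5: separating the two spillovers.* Subtracting the two versions of (3) gives

$$
\mathcal F(w-\tilde w)\,\mathcal FB+\mathcal F(\rho-\tilde\rho)\,\mathcal F(fF)=0\quad\text{almost everywhere}.
$$

Both coefficients are real, because the kernels are even. By R3, $\mathcal FB$ and $\mathcal F(fF)$ are linearly independent over $\mathbb R$ on a set of positive measure, so both coefficients vanish on that set. They are real analytic by A2, and therefore vanish identically. Thus $w=\tilde w$, $\rho=\tilde\rho$ and $\lambda=\kappa+w(0)=\tilde\lambda$. □

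**Proof of Lemma 2.** Fix $M$ and $\eta>0$. Every sequence of processes in $\mathcal P_M$ has a subsequence along which the parameters converge. Along it, Proposition 1 shows that $\widehat m_N$ converges in distribution to $m(\theta,B)$. This limit lies in $m(\Omega_M)$ with probability at least $1-1/M$. The portmanteau theorem gives

$$
\liminf_N\inf_{\mathcal P_M}P\Big\{\min_{\Omega_M}\Delta_N<\eta\Big\}\ge1-1/M.
$$

Choose increasing integers $N_k$ such that, for $\eta=1/k$, these probabilities are at least $1-2/M$ whenever $N\ge N_k$ and $M\le k$. Set $\eta_N=1/k$ for $N_k\le N<N_{k+1}$. □

**Proof of Theorem 2.** Fix $c>0$ and $M\ge L$. We claim that there are $\eta>0$ and an open neighbourhood $\mathcal N$ of $\Omega_M$ in $\Theta_M\times H^{-1}$ such that

$$
\omega\in\mathcal N,\quad\tilde\omega\in\Omega_M,\quad\Delta\{m(\omega),m(\tilde\omega)\}<\eta\quad\Longrightarrow\quad D(\tilde\theta,\theta)<c.
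$$

Otherwise, compactness and continuity would produce two states in $\Omega_M$ with equal moments and loss at least $c$, contrary to Theorem 1.

Take any sequence of processes in $\mathcal P_L$, and pass to a subsequence with $\theta_N\to\theta$. By Propositions 1 and 2,

$$
\liminf_NP\{(\theta_N,B_N)\in\mathcal N\}\ge1-1/M,\qquad\Delta_N(\theta_N,B_N)=o_p(1).
$$

By Lemma 2, $\widehat M\le M$ with probability at least $1-2/M-o(1)$. On this event the selected state belongs to $\Omega_M$ and satisfies $\Delta_N<\eta_N$. The triangle inequality and the claim give

$$
\limsup_NP\{D(\widehat\theta,\theta_N)\ge c\}\le3/M.
$$

Since $M$ and the sequence are arbitrary, (10) follows. □

**Proof of Corollary 1.** A diagonal argument applied to (10) gives $c_N\to0$ with $\sup_{\mathcal P_L}P\{D(\widehat\theta,\theta)>c_N\}\to0$ for every $L$. This proves (i).

For (ii), the vector $g=N^{-1}(I-R/N)^{-1}(\lambda I+W)\iota$ solves

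$$
g=N^{-1}(\lambda\iota+W\iota+Rg).
$$

The vector with entries $G(u_i)$ solves the same system up to an error of order $\|\mu_N-f\|_{-1}+1/N$ in the maximum norm. As $R/N$ is a contraction in that norm, $\max_i|g_i-G(u_i)|=o_p(1)$. Hence $I_N=N^{-1}\sum_ig_i=I(\theta)+o_p(1)$.

The functional $I(\theta)$ is invariant under translations and reflections. Its Neumann series shows that it is continuous with respect to $D$, uniformly at points of $\Theta_L$. Theorem 2 completes the proof. □

**Proof of Theorem 3.** Given $\theta$, observing $(x,y)$ is equivalent to observing $(x,V)$, where, by (A.3),

$$
V_i=\{1+\rho(0)/N\}Y_i-\kappa x_i/\sqrt N=F_N(u_i)+\varepsilon_i/\sqrt N.
$$

*Step 1: a model with independent units.* For a deterministic $G\in H^1$, let $Q_G$ be the law under which $V_i=G(u_i)+\varepsilon_i/\sqrt N$. We show that every non-zero $F\in H^1\cap C^1$ is the centre of an open ball $\mathcal V\subset H^1$ for which there are $c_1,c_2>0$ with

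$$
Q_G\{\ell(\widehat W,W)\le c_1\}\le e^{-c_2N}\quad\text{for all }G\in\mathcal V\text{ and all }\widehat W. \tag{A.9}
$$

Since $F$ vanishes at infinity, Sard's theorem provides a regular value with two distinct preimages $a$ and $a'$. The function $w$ is not periodic, so $w(a-\cdot)\ne w(a'-\cdot)$. Choose small disjoint compact intervals $U,U'$ around $a,a'$, and a compact interval $U''$, such that

$$
|w(u-z)-w(u'-z')|\ge c_3>0\quad\text{for }u\in U,\ u'\in U',\ z,z'\in U''.
$$

If $\mathcal V$ is small enough, $G(U)$ and $G(U')$ contain a fixed non-degenerate interval $J$ for all $G\in\mathcal V$. For a Borel set $E\subset J$, with $|E|$ its Lebesgue measure,

$$
|E|\le\int_{U\cap G^{-1}(E)}|G'|\le C\,|U\cap G^{-1}(E)|^{1/2}.
$$

The same holds for $U'$. As $f$ is bounded below on $U\cup U'$, every Borel set $E\subset\mathbb R$ satisfies

$$
P\{u_1\in U,\ G(u_1)\notin E\}+P\{u_1\in U',\ G(u_1)\in E\}\ge c_4>0.
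$$

Adding independent noise to $G(u_1)$ cannot reduce this testing error. If $\pi_1$ is the conditional law of $u_1$ given $V_1$ under $Q_G$, it follows that $E\min\{\pi_1(U),\pi_1(U')\}\ge c_4$.

Let $(u_i^*)$ be a conditionally independent copy of $(u_i)$ given $(x,V)$, with interaction matrix $W^*$. The pairs $(u_i,u_i^*)$ are *iid*. By Jensen's inequality,

$$
Q_G\{u_1\in U,\ u_1^*\in U'\}\ge c_4^2,\qquad Q_G\{u_2,u_2^*\in U''\}\ge\Big(\int_{U''}f\Big)^2.
$$

Thus $\ell(W^*,W)$ is a bounded U-statistic whose mean is at least $8c_1$, for some $c_1>0$ not depending on $G$ or $N$. Conditional independence, the triangle inequality and Hoeffding's bound give

$$
Q_G\{\ell(\widehat W,W)\le c_1\}^2\le Q_G\{\ell(W^*,W)\le4c_1\}\le e^{-2c_2N}.
$$

This proves (A.9).

*Step 2: comparison with the true model.* Let $n_N$ be the $N(0,\sigma^2/N)$ density. Under the true law, the conditional density of $V$ given $(x,u)$ is

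$$
\det(I-R/N)\,\{1+\rho(0)/N\}^{-N}\prod_in_N\{V_i-F_N(u_i)\},
$$

where $F_N$ is regarded as a function of $(x,u,V)$. The eigenvalues of $I-R/N$ are positive with average one, so the determinant is at most one. The second factor is bounded.

By A3, all locations lie in $[-N^{2/3},N^{2/3}]$ with probability tending to one. Also, $\sum_i\varepsilon_i^2\le2N\sigma^2$ with probability tending to one. Put $\eta=N^{-1/2}/\log N$. Rescaling the Birman–Solomyak bound shows that $\mathcal V$ contains an $\eta$-net for the uniform norm on this interval, with logarithmic cardinality at most $CN^{1/3}/\eta=o(N)$.

Suppose that both events occur and that $F_N$ is within $\eta$ of the net element $G$ on the interval. The log-likelihood ratio of the true law to $Q_G$ is then at most

$$
C+\frac{\eta\sqrt N}{\sigma^2}\sum_i|\varepsilon_i|+\frac{N^2\eta^2}{2\sigma^2}=O(N/\log N).
$$

Summing (A.9) over the net yields

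$$
P\{F_N\in\mathcal V,\ \ell(\widehat W,W)\le c_1\}\le o(1)+e^{o(N)-c_2N}\to0. \tag{A.10}
$$

By Proposition 1 and (A.4), $F_N$ converges in distribution in $H^1$ to a profile that is almost surely non-zero and $C^1$. Since $H^1$ is separable, for any $\epsilon>0$ finitely many of the balls in Step 1 contain that limit with probability at least $1-\epsilon$. Their union is open, so it contains $F_N$ with probability at least $1-\epsilon-o(1)$. Taking $c$ below the smallest of their constants $c_1$ and applying (A.10) gives

$$
\limsup_NP\{\ell(\widehat W,W)\le c\}\le\epsilon.
$$

This proves (11). □
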